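# How many turns can iterated projection denoising follow? The exact error of IterPSDN, its failure on long records, and a correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Derivative-based SINDy removes measurement noise with IterPSDN, an iteration that repeatedly moves the data toward the span of their own integrated library. In experiments it comes close to an oracle that knows the noise-free library, but it has no convergence theory. We ask how many turns a trajectory can make before this iteration loses it. At any fixed noise level, as the sample size $N$ grows, the outcome is decided by the spectrum of one compact operator. In the stable case we find the limiting distribution of the error. In the unstable case the iteration removes a fixed fraction of the signal, and even its best iterate has error $N^{-\gamma+o(1)}$ for an explicit $\gamma<1/2$. With $p$ library functions, a linear system that makes more than $p+1$ turns is unstable for every step size. For long nonlinear records, including chaotic ones, the leading-order spectrum is governed by the time-averaged Jacobian. Finally, we show that adding one adjoint term gives an iteration that converges from the raw data on records of any length and attains the efficient error.

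## 1. Introduction

Sparse regression methods such as SINDy [2] recover an ordinary differential equation (ODE) from measurements of its states, and their accuracy depends on how well the noise is removed first. Wentz and Doostan [1] proposed using the library of candidate functions for this step. The true trajectory lies in the span of the constants and the integrated library, so their Projection-based State Denoising (PSDN) projects the data onto an estimate of that span. They proved an error bound for one projection.

Their equation discovery experiments use a damped, repeated version called IterPSDN. With $p$ library functions and noise variance $\sigma^2$, its squared error per state was close to the oracle value $\sigma^2(p+1)$. It needed a safeguard against divergence on the Rössler system, and its analysis was left open.

The record length is held fixed throughout [1]. We ask whether recording more oscillations of the same system can make the denoiser fail. A heuristic suggests that it can. Suppose the state rotates at frequency $\omega$. Integration divides its amplitude by $\omega$, and the fitted vector field multiplies it back. A perturbation rotating at a lower frequency $\omega'$ is then multiplied by $\omega/\omega'>1$, unless the library absorbs it. Longer records admit more such perturbations.

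Several earlier results are close to this question.

- Integral estimators can attain the parametric rate [3], and a one-step correction of a smoothing estimator is efficient [4].
- SIDDS [5] fits states and coefficients by constrained optimization. Its efficiency is supported by a small-noise analysis and by experiments.
- For known dynamics, Ridout and Judd [6] analyzed noise reduction by gradient descent, and Judd, Smith and Weisheimer [7] studied descent without the exact adjoint.
- Local convergence to a manifold of fixed points is understood for alternating projections [8] and for general maps with stable normal spectrum [9].

None of these results applies to IterPSDN. It is not a gradient method, its dimension grows with $N$, and its starting point stays at a root-mean-square distance of order $\sigma$ from the truth.

We determine the large-sample behavior of IterPSDN on both sides of its stability boundary, with no smallness assumption on the noise. We then locate that boundary in terms of rotation. The efficient error of our corrected iteration is also attained by [4]. What is new there is that a projection iteration reaches it from the raw data, without a preliminary smoother or an ODE solver.

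Section 2 states the problem and Section 3 describes the two iterations. Section 4 proves the main theorems. Section 5 relates stability to rotation and treats the four systems of [1].

## 2. Problem statement and notation

Let $u^*:[0,L]\to\mathbb R^m$ solve $\dot u^*=F(u^*)$, where $F$ is a polynomial vector field of total degree at most $d$. Let $\theta=(\theta_1,\dots,\theta_p)$ list the monomials of degree at most $d$, including the constant. Storing states as rows, we write $F=\theta c^*$. We assume that the library has full rank on the trajectory:

**(A)** No nonzero polynomial of degree at most $d$ vanishes on $u^*([0,L])$.

The sampling times are $t_j=(j-1)\Delta t$, where $\Delta t=L/(N-1)$. The data are
$$U_0=U^*+\epsilon\in\mathbb R^{N\times m},\tag{1}$$
where $U^*$ has rows $u^*(t_j)$ and the entries of $\epsilon$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$.

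For $U\in\mathbb R^{N\times m}$, let $\Theta(U)$ be $\theta$ evaluated on the rows of $U$. With $T$ the cumulative trapezoidal rule, define
$$\Phi(U)=[\mathbf 1,\ T\Theta(U)],\qquad R(U)=U-P_UU,\tag{2}$$
where $P_U$ projects orthogonally onto the columns of $\Phi(U)$. If $\Phi(U)$ has full column rank, then $P_UU$ is a constant plus $TF_U(U)$ for a unique field $F_U$ in the span of the library. The operator $J_U$ multiplies each sample by the Jacobian of $F_U$ at the corresponding row of $U$.

None of $P_U$, $R(U)$ and $J_U$ changes if we change the basis of the library or add constants to the columns of $T\Theta(U)$. We may therefore take $T$ to be lower triangular, with $\Delta t$ below the diagonal and $\Delta t/2$ on it.

### 2.1. Additional notation

We identify a sequence of $N$ samples with a step function on $N$ equal cells of $[0,L]$, and we set $\langle v,w\rangle=L^{-1}\int_0^Lv\cdot w$. Thus $\|U\|$ is a root-mean-square norm, and $N\|U\|^2$ is the sum of the squared entries. We write $\|\cdot\|_\infty$ for the supremum norm and $\|\cdot\|_{BV}$ for the supremum norm plus the total variation. Adjoints are marked by $\top$, and $P^\perp=I-P$. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$.

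The continuum objects are
$$\mathcal Tv(t)=\int_0^tv,\qquad J(t)=DF(u^*(t)),\qquad \mathcal A=I-\mathcal TJ,\qquad \Phi^*=[1,\ \mathcal T\theta(u^*)].$$
The Volterra operator $\mathcal TJ$ has spectral radius zero, so $\mathcal A$ is invertible. We have $u^*=\Phi^*b^*$, where $b^*$ stacks $u^*(0)$ and $c^*$.

By (A), the $p+1$ entries of $\Phi^*$ are linearly independent. Let $\mathcal P$ project onto their span, acting on each state separately. Its range contains $1$ and $t$. On step functions, $T$ and $T^\top$ differ from $\mathcal T$ and $\mathcal T^\top$ by $O(1/N)$ in the supremum operator norm.

## 3. Overview of the iterations

### 3.1. Iterated projection

For a step size $0<\alpha<1$, IterPSDN is
$$U_{i+1}=(1-\alpha)U_i+\alpha P_{U_i}U_i=U_i-\alpha R(U_i).\tag{3}$$
Its fixed points are the trapezoidal trajectories of fields in the span of the library. Whatever the rank of $\Phi(U_i)$, orthogonality gives
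$$\|U_{i+1}\|^2=\|U_i\|^2-\alpha(2-\alpha)\|R(U_i)\|^2\le\|U_i\|^2-\|U_{i+1}-U_i\|^2.\tag{4}$$
The iterates therefore never blow up, and their steps always tend to zero. A failure of the method cannot be detected from the size of its final steps.

**Remark 1.** Algorithm 1 of [1] prints $\alpha-1$ for the weight $1-\alpha$. We follow the weighted average described in the accompanying text. We omit the stopping tolerance and the optional divergence check, but Theorem 1(b) covers every rule that returns one of the iterates.

### 3.2. Restoring the adjoint term

At full rank, the formula of Golub and Pereyra [10] for the derivative of a projection gives
$$DR(U)W=P_U^\perp(I-TJ_U)W-(\Phi(U)^\dagger)^\top\big(D\Phi(U)W\big)^\top R(U).\tag{5}$$
The last term is orthogonal to $R(U)$. Gradient descent on $\frac12\|R(U)\|^2$ is therefore
$$U_{i+1}=U_i-\alpha\big(I-J_{U_i}^\top T^\top\big)R(U_i).\tag{6}$$
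We call (6) the corrected iteration. Compared with (3), it needs one backward cumulative sum and the Jacobian of the field that has already been fitted.

## 4. Theoretical work

### 4.1. The error of the two iterations

Define a compact operator and two numbers by
$$\mathcal K=\mathcal P^\perp\mathcal TJ\mathcal P^\perp,\qquad \rho=\max_{\lambda\in\operatorname{spec}\mathcal K}|1-\alpha+\alpha\lambda|,\qquad \lambda_+=\max_{\lambda\in\operatorname{spec}\mathcal K}\operatorname{Re}\lambda.\tag{7}$$
If $\lambda_+<1$, then $\rho<1$ for all small $\alpha$. If $\lambda_+>1$, then $\rho>1$ for every $\alpha$. Put $\ell=-\log(1-\alpha)$.

**Theorem 1.** *Assume (A), fix $\sigma>0$ and $\alpha\in(0,1)$, and run IterPSDN from the data (1).*

*(a) Suppose $\rho<1$, and let $\mathcal B=(I-\mathcal K)^{-1}\mathcal P^\perp\mathcal TJ\mathcal P$. Then w.h.p. the iterates converge, and their limit satisfies*
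$$\|U_\infty-U^*-(\mathcal P+\mathcal B)\epsilon\|_\infty\le N^{-1+o(1)}.$$
*Let $\beta_1,\dots,\beta_{m(p+1)}$ be the singular values of $\mathcal B$ on the range of $\mathcal P$, and let $g_j$ be independent standard normal variables. Then, in distribution,*
$$N\|U_\infty-U^*\|^2\ \longrightarrow\ \sigma^2\sum_{j=1}^{m(p+1)}(1+\beta_j^2)g_j^2.\tag{8}$$

*(b) Suppose $\rho>1$. There are $\delta,C>0$, independent of $\sigma$ and $N$, such that w.h.p.*
$$\|U_i\|\le\|U^*\|-\delta\qquad\text{for all }i\ge C\log N.$$
*Moreover,*
$$\inf_{i\ge0}\|U_i-U^*\|=N^{-\gamma+o_P(1)},\qquad \gamma=\frac{\ell}{2(\ell+\log\rho)}<\frac12.\tag{9}$$

**Theorem 2.** *Assume (A), and fix $\sigma>0$ and $\alpha\in(0,1)$ with $\alpha\|\mathcal A\|^2<2$. Then w.h.p. the corrected iteration started from (1) is well defined and converges. Its limit satisfies*
$$\|U_\infty-U^*-\mathcal Q\epsilon\|_\infty\le N^{-1+o(1)},$$
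*where $\mathcal Q$ projects orthogonally onto $\mathcal A^{-1}\operatorname{range}\mathcal P$. In particular, $N\|U_\infty-U^*\|^2\to\sigma^2\chi^2_{m(p+1)}$ in distribution.*

The law (8) does not depend on $\alpha$, and it is proportional to $\sigma^2$ however large the noise is. Its mean is $\sigma^2\big(m(p+1)+\|\mathcal B\|_{HS}^2\big)$, where $HS$ denotes the Hilbert–Schmidt norm. The first term is the oracle value of [1], summed over the states.

When $\lambda_+>1$, the exponent in (9) tends to $1/(2\lambda_+)$ as $\alpha\to0$. Small steps combined with early stopping therefore do not restore the parametric rate.

The range of $\mathcal Q$ is the tangent space at $u^*$ to the family of solutions with unknown initial state and coefficients. Thus $\mathcal Q\epsilon$ is the efficient first-order error in that model.

To prove the theorems, we write $U_i=U^*+(1-\alpha)^i\epsilon+V_i$. The middle term is initially large, but integration averages it out of the library. The remainder $V_i$ then follows a nearly linear recursion.

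### 4.2. Expanding one step

We treat both iterations as $U_{i+1}=U_i-\alpha H_{U_i}R(U_i)$. For IterPSDN, $H_U=I$ and $\mathcal H=I$. For the corrected iteration, $H_U=(I-TJ_U)^\top$ and $\mathcal H=\mathcal A^\top$. Set
$$\mathcal M=I-\alpha\mathcal H\mathcal P^\perp\mathcal A,\qquad \mathcal G=\mathcal P^\perp(I-\alpha\mathcal A\mathcal H)\mathcal P^\perp,\qquad \mathcal W=(\mathcal H^\top)^{-1}\operatorname{range}\mathcal P.\tag{10}$$
Both $\mathcal M$ and $\mathcal G$ equal $(1-\alpha)I$ plus a compact operator from $L^2$ to $L^\infty$. Each therefore has the same spectrum on the two spaces.

In this section $\rho$ denotes the spectral radius of $\mathcal G$. For IterPSDN this agrees with (7). Under the hypothesis of Theorem 2 we have $\rho<1$, because $\mathcal A$ is invertible. With $\bar\rho=\max(1,\rho)$, every case of the theorems satisfies
$$\|\mathcal M^i\|_{L^\infty\to L^\infty}\le C(1+i)^C\bar\rho^{\,i}.\tag{11}$$
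For $\rho<1$, this follows from $\mathcal M^i=I-\alpha\mathcal H\sum_{j<i}\mathcal G^j\mathcal P^\perp\mathcal A$. For IterPSDN with $\rho>1$, the operator $\mathcal M$ is block triangular with diagonal blocks $I$ and $1-\alpha+\alpha\mathcal K$. Its spectrum on the circle of radius $\rho$ consists of finitely many isolated eigenvalues of finite multiplicity, which gives (11).

The first lemma applies once the noise has decayed.

**Lemma 1.** *There are $\delta_0,C>0$ such that the following holds whenever $r=\|U-U^*\|_\infty+1/N\le\delta_0$. The matrix $\Phi(U)$ has full rank, and*
$$\|R(U)\|_\infty\le Cr,\qquad \|R(U)\|\le C(\|U-U^*\|+1/N).$$
*On step functions, $P_U$, $H_U$ and $DR(U)$ differ from $\mathcal P$, $\mathcal H$ and $\mathcal P^\perp\mathcal A$ by at most $Cr$ in the supremum operator norm.*

*Proof.* We have $\|\Phi(U)-\Phi^*\|_\infty\le Cr$, and the Gram matrix of $\Phi^*$ is invertible. This gives full rank and the estimate for $P_U$. It also puts the fitted coefficients within $Cr$ of $b^*$, so $\|J_U-J\|_\infty\le Cr$. The identity $R(U)=P_U^\perp(U-\Phi(U)b^*)$ gives both residual bounds. The remaining estimates follow from the definition of $H_U$ and from (5). ∎

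To handle the early iterates, let $h=N^{-1/2}$. We write $\tilde O(x)$ for a quantity with supremum norm at most $C(\log N)^Cx$, where $C$ may depend on $\sigma$.

For $0\le s\le1$, the polynomials $\theta^s=\exp(-s^2\sigma^2\nabla^2/2)\theta$ form another basis of the library. They satisfy $\mathbb E\,\theta^s(x+s\epsilon(t_j))=\theta(x)$. This is the centered library of [1] at noise level $s\sigma$; see also [11]. Define
$$\xi^s=\Theta^s(U^*+s\epsilon)-\Theta(U^*),\qquad \zeta^s=\nabla\Theta^s(U^*+s\epsilon)-\nabla\Theta(U^*),\qquad Z^s=\zeta^sc^*.$$

Call $z$ a *noise sequence* if each $z_j$ is a mean-zero polynomial of degree at most $d$ in $\epsilon(t_j)$, with deterministic coefficients bounded uniformly in $j$ and $N$. The entries of $\xi^s$ and $\zeta^s$ are polynomials in $s$ with no constant term, and their coefficients are noise sequences. The same holds for $Z^sw_N$, where $w_N$ samples an element $w$ of a fixed basis of $\mathcal W$.

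Let $\Omega_N$ be the event that $\|\epsilon\|_\infty\le\log N$, that $\|\epsilon\|\ge\sigma/2$, and that
$$\max_k\Big|\frac1N\sum_{j\le k}z_j\Big|\le h\log N,\qquad |\langle Tz,\epsilon'\rangle|\le h^2\log N.\tag{12}$$
Here $\epsilon'$ runs over the columns of $\epsilon$, and $z$ runs over those columns and the finitely many noise sequences just listed.

This event holds w.h.p. The first bound in (12) follows from Kolmogorov's inequality. For the second, note that
$$\langle Tz,\epsilon'\rangle=\frac{\Delta t}{N}\Big(\sum_{j<k}z_j\epsilon'_k+\frac12\sum_jz_j\epsilon'_j\Big).$$
The terms of the first sum are uncorrelated, so the second moment is $O(N^{-2})$.

**Lemma 2.** *Fix $c>0$. Let $U=U^*+s\epsilon+V$ with $0\le s\le1$ and $r=h+\|V\|_\infty\le N^{-c}$. On $\Omega_N$ and for large $N$, the matrix $\Phi(U)$ has full rank, $P_U\epsilon=\tilde O(h)$, and*
$$R(U)=s\epsilon+\mathcal P^\perp\mathcal AV+\tilde O(sr+r^2),\tag{13}$$
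$$H_UR(U)=s\epsilon+\mathcal H\mathcal P^\perp\mathcal AV+\tilde O(sr+r^2),\tag{14}$$
$$\langle w,H_UR(U)\rangle=\tilde O(r^2\|w\|)\qquad\text{for }w\in\mathcal W.\tag{15}$$
*For every step function $W$,*
$$DR(U)W=\mathcal P^\perp\mathcal AW+\tilde O(r\|W\|_{BV}),\qquad \|W-DR(U)W\|_{BV}=\tilde O(\|W\|_\infty).\tag{16}$$

*Proof.* We work in the basis $\theta^s$, so that $\Phi=[\mathbf 1,T\Theta^s(U)]$. Since $\zeta^s=\tilde O(s)$, Taylor's formula gives
$$\Theta^s(U)=\Theta(U^*)+\xi^s+\nabla\Theta(U^*)V+\tilde O(sr+r^2).$$
By (12), $T\xi^s=\tilde O(sh)$. Hence $\Phi=\Phi^*+\tilde O(r)$, the rank is full, and $P_U-\mathcal P=\tilde O(r)$ as an operator on $L^\infty$. We also get
$$U-\Phi b^*=s\epsilon+\mathcal AV+\tilde O(sr+r^2).$$

Again by (12), $\langle\mathbf 1,\epsilon\rangle$ and $T^\top\epsilon$ are $\tilde O(h)$. The inner products between the columns of $\Phi$ and those of $\epsilon$ are therefore $\tilde O(h)$, and so is $P_U\epsilon$. Applying $P_U^\perp$ to the last display proves (13). Applying $\Phi^\dagger$ shows that the fitted coefficients are $b^*+\tilde O(r)$. Consequently,
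$$J_U=J+Z^s+\tilde O(r),\qquad T^\top R(U)=\mathcal T^\top\mathcal P^\perp\mathcal AV+\tilde O(sr+r^2)=\tilde O(r).$$
Since $Z^s=\tilde O(s)$, this proves (14).

For (15), take $w$ in the fixed basis of $\mathcal W$; it is continuously differentiable. Write $\mathcal H^\top w=\Phi^*b$, and let $b'$ be $b$ without its first row. Because $R=R(U)$ is orthogonal to the columns of $\Phi$,
$$\langle w,H_UR\rangle=\langle H_U^\top w_N-\Phi b,R\rangle+\tilde O(h^2)=-\langle Ty,R\rangle+\tilde O(h^2).$$
Here $y=(\Theta^s(U)-\Theta(U^*))b'$, with the further term $(J_U-J)w_N$ for the corrected iteration. In either case $y=z+\tilde O(r)$, where $z$ is a bounded combination of the listed noise sequences. Thus
$$\langle Ty,R\rangle=s\langle Tz,\epsilon\rangle+\langle Tz,R-s\epsilon\rangle+\langle y-z,T^\top R\rangle=\tilde O(r^2).$$

For (16), we use (5). Its last term is $\tilde O(r\|W\|_\infty)$ because $T^\top R=\tilde O(r)$. Summation by parts and (12) give $TZ^sW=\tilde O(h\|W\|_{BV})$, which proves the first estimate. Finally, $W-DR(U)W$ equals $TJ_UW$ plus a combination of the columns of $\Phi$ with coefficients $\tilde O(\|W\|_\infty)$. Since $\|Tv\|_{BV}\le C\|v\|_\infty$, the second estimate follows. ∎

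We now put $s_i=(1-\alpha)^i$, $V_i=U_i-U^*-s_i\epsilon$ and $r_i=h+\|V_i\|_\infty$. Whenever Lemma 2 applies,
$$V_0=0,\qquad V_{i+1}=\mathcal MV_i+e_i,\qquad e_i=\tilde O(s_ir_i+r_i^2).\tag{17}$$

**Lemma 3.** *Suppose $n=O(\log N)$ and $h\bar\rho^{\,n}\le N^{-c}$ for some $c>0$. On $\Omega_N$, we have $r_i\le N^{o(1)}h\bar\rho^{\,i}$ uniformly for $i\le n$.*

*Proof.* Let $x_i=\bar\rho^{-i}r_i$, and suppose $r_j\le N^{-c/2}$ for $j<i$. By (11) and (17), there is $\Lambda=C(\log N)^C$ with
$$x_i\le h+\Lambda\sum_{j<i}(s_j+N^{-c/2})x_j.$$
The discrete Gronwall inequality gives $x_i\le h\prod_{j<n}(1+\Lambda s_j+\Lambda N^{-c/2})$.

Only $O(\log\log N)$ indices have $\Lambda s_j>1$, and the product over the other indices is bounded. Hence $x_i\le h\exp(C(\log\log N)^2)$. For large $N$ this gives $r_i\le N^{-c/2}$, which closes the induction. ∎

### 4.3. Proof of Theorems 1(a) and 2

Work on $\Omega_N$ and take $n=\lceil\ell^{-1}\log N\rceil$. By Lemmas 3 and 1, both $U_n-U^*$ and $R_n=R(U_n)$ have supremum norm at most $hN^{o(1)}$.

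Suppose two successive iterates lie within a small distance $\delta_1$ of $U^*$ in the supremum norm. Since $R_i=P_{U_i}^\perp R_i$, Lemma 1 gives, for large $N$,
$$\|R_{i+1}-\mathcal GR_i\|_\infty\le C\delta_1\|R_i\|_\infty.$$
Because $\rho<1$, the operator $\mathcal G$ is a strict contraction in an equivalent norm. For small $\delta_1$ we obtain $\|R_i\|_\infty\le Cq^{i-n}\|R_n\|_\infty$ with $q<1$.

Each step has size at most $C\|R_i\|_\infty$. By induction, all later iterates stay within $hN^{o(1)}$ of $U^*$, and they converge to a point with $R(U_\infty)=0$.

It remains to identify $E=U_\infty-U^*$. Take $w\in\mathcal W$ with $\|w\|=1$. For $i<n$, (15) bounds $|\langle w,U_{i+1}-U_i\rangle|$ by $N^{-1+o(1)}$. For $i\ge n$, we use $\mathcal P^\perp\mathcal H^\top w=0$ and Lemma 1 to get
$$|\langle w,H_{U_i}R_i\rangle|=|\langle w,(H_{U_i}P_{U_i}^\perp-\mathcal H\mathcal P^\perp)R_i\rangle|\le N^{-1+o(1)}q^{i-n}.$$
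Summing over $i$, and applying (13) to $U_\infty$ with $s=0$, gives
$$|\langle w,E-\epsilon\rangle|\le N^{-1+o(1)},\qquad \|\mathcal P^\perp\mathcal AE\|_\infty\le N^{-1+o(1)}.$$

For IterPSDN, these bounds say that $\mathcal PE=\mathcal P\epsilon$ and $(I-\mathcal K)\mathcal P^\perp E=\mathcal P^\perp\mathcal TJ\mathcal PE$, up to errors of this size. Hence $E=(\mathcal P+\mathcal B)\epsilon$ to the same accuracy. For the corrected iteration, they say that $E$ is that close to $\mathcal W=\operatorname{range}\mathcal Q$ and that $\mathcal QE$ is that close to $\mathcal Q\epsilon$.

Finally, for fixed orthonormal functions $w_j$, the variables $\sqrt N\langle w_j,\epsilon\rangle$ are jointly Gaussian with covariance tending to $\sigma^2I$. The ranges of $\mathcal P$ and $\mathcal B$ are orthogonal, so both limit laws follow. ∎

### 4.4. Proof of Theorem 1(b)

Let $\Pi$ be the spectral projection of $\mathcal M$ for the eigenvalues of modulus $\rho$. It is real, has finite rank, and is bounded from $L^2$ to $L^\infty$. Choose $\rho_1<\rho_2<\rho$ such that $\rho_1$ exceeds $1$, $(1-\alpha)\rho$ and the spectral radius of $\mathcal M(I-\Pi)$.

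The decaying noise and the growing mode balance at $i_*=\log N/(2\ell+2\log\rho)$, where $(1-\alpha)^{i_*}=h\rho^{i_*}=N^{-\gamma}$. Fix a small $\eta>0$, and put $n=\lceil(1+\eta)i_*\rceil$ and $a=h\rho^n$. Then $s_n\asymp N^{-(1+\eta)\gamma}$ and $a\asymp N^{-\gamma+\eta(1/2-\gamma)}$. Thus, for some $c>0$ and all large $N$,
$$\max\{a,\ h/s_n,\ s_n/a,\ (\rho_1/\rho)^n\}\le N^{-c}.\tag{18}$$

*Step 1: the other modes are small.* On $\Omega_N$, Lemma 3 gives
$$\|e_j\|_\infty\le N^{o(1)}\big(h(1-\alpha)^j\rho^j+h^2\rho^{2j}\big),\qquad j\le n.$$
Applying $I-\Pi$ to (17), we find
$$\|(I-\Pi)V_n\|_\infty+\|e_n\|_\infty\le N^{o(1)}(h\rho_1^n+a^2)\le N^{-c+o(1)}a.\tag{19}$$

*Step 2: the fastest modes are excited.* We show that w.h.p.
$$\|V_n\|_\infty>N^{-c/2}a.\tag{20}$$
We compare runs whose starting points differ in an unstable direction, an idea used for saddle points in [12].

Let $w\ne0$ be the real or imaginary part of an eigenfunction of $\mathcal M$ whose eigenvalue has modulus $\rho$. The eigenvalue equation shows that $w$ is Lipschitz, and $\|\mathcal M^iw\|_\infty\asymp\rho^i$. Fix an integer $k_0$, let $\tau=N^{-c/4}$, and run the iteration with each of the noise arrays
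$$\epsilon+k\tau h\,w_N,\qquad k=1,\dots,k_0.$$
Each shift has Euclidean norm $O(\tau)$ in $\mathbb R^{Nm}$, so it changes the law of $\epsilon$ by $o(1)$ in total variation. In particular, all $k_0$ arrays satisfy the conditions of $\Omega_N$ w.h.p.

On that event, let $W_i$ be the difference between the $i$th iterates of two distinct runs. By Lemma 3, Lemma 2 applies along the segment joining them, with $r\le N^{-c+o(1)}$. Integrating (16) along this segment gives
$$\|W_{i+1}-\mathcal MW_i\|_\infty\le N^{-c+o(1)}\|W_i\|_{BV},\qquad \|W_{i+1}\|_{BV}\le(1-\alpha)\|W_i\|_{BV}+\tilde O(\|W_i\|_\infty).$$

Put $y=\max_{i\le n}\rho^{-i}\|W_i\|_\infty$. Since $\|W_0\|_{BV}\le C\|W_0\|_\infty$, the second inequality gives $\|W_i\|_{BV}=\tilde O(y\rho^i)$. The first inequality and (11) then give
$$\|W_i-\mathcal M^iW_0\|_\infty\le N^{-c+o(1)}y\rho^i.$$
Because $w_N=w+O(1/N)$, we have $\|\mathcal M^iW_0\|_\infty\asymp\tau h\rho^i$ for $i\le n$. It follows that $y=O(\tau h)$ and $\|W_n\|_\infty\asymp\tau a$.

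The values of $V_n$ in the two runs differ by $W_n-s_nW_0$, which also has size of order $\tau a$. Hence at most one run violates (20). The probability that (20) fails for the original data is therefore at most $1/k_0+o(1)$. Since $k_0$ is arbitrary, (20) holds w.h.p.

*Step 3: leaving the true trajectory costs energy.* Let $D_i=U_{i+1}-U_i$, so that
$$D_n=(\mathcal M-I)V_n+e_n-\alpha s_n\epsilon.$$
The operator $\mathcal M-I$ is invertible on the range of $\Pi$. By (18)–(20), there is $c_0>0$ with
$$\|\Pi D_n\|_\infty\ge c_0N^{-c/2}a,\qquad \|(I-\Pi)D_n\|_\infty\le N^{-c+o(1)}a.$$

We now use the standard invariant cone argument. Choose a norm equivalent to $\|\cdot\|_\infty$ for which $|v|=\max(|\Pi v|,|(I-\Pi)v|)$ and
$$|\mathcal M\Pi v|\ge\rho_2|\Pi v|,\qquad |\mathcal M(I-\Pi)v|\le\rho_1|(I-\Pi)v|.$$
For large $N$, the step $D_n$ lies in the cone $|\Pi v|\ge|(I-\Pi)v|$.

If $U_i$ and $U_{i+1}$ lie in the ball $\|U-U^*\|_\infty\le\delta_1$, then Lemma 1 gives $|D_{i+1}-\mathcal MD_i|\le C\delta_1|D_i|$. Fix $\delta_1<\delta_0/2$ with $2C\delta_1\le\rho_2-\rho_1$. This choice does not involve $\sigma$ or $N$. While the iterates remain in the ball, their steps remain in the cone and satisfy $|D_{i+1}|\ge\rho_1|D_i|$.

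We have $\|U_n-U^*\|_\infty\to0$ and $|D_n|\ge h$. The iterates therefore leave the ball at a first index $k$ with $n<k\le C\log N$. Because the steps grow geometrically,
$$\delta_1/2\le\sum_{n\le i<k}\|D_i\|_\infty\le C|\Pi D_{k-1}|\le C'\|D_{k-1}\|.$$
By (4), every $i\ge k$ satisfies
$$\|U_i\|^2\le\|U_n\|^2-\|D_{k-1}\|^2\le\|U^*\|^2+o(1)-\big(\delta_1/(2C')\big)^2.$$
This proves the first assertion of (b).

*Step 4: the best iterate.* At $i=\lceil i_*\rceil$, Lemma 3 bounds the error by $N^{-\gamma+o(1)}$. For the lower bound we consider three ranges of $i$.

For $i<n$, Lemma 2 gives $\langle P_{U_i}U_i,\epsilon\rangle=\langle U_i,P_{U_i}\epsilon\rangle=\tilde O(h)$. Summation by parts gives $\langle U^*,\epsilon\rangle=\tilde O(h)$. By (3),
$$\langle U_i-U^*,\epsilon\rangle=s_i\|\epsilon\|^2+\tilde O(h),\qquad i\le n.$$
By (18), the error in this range is at least a constant multiple of $s_n$.

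For $n\le i<k$, Lemma 1 and Step 3 give, for large $N$,
$$s_n\le|D_n|\le|\Pi D_i|\le C\|D_i\|\le C'(\|U_i-U^*\|+1/N).$$

For $i\ge k$, the error is at least $\delta$. Since $s_n\asymp N^{-(1+\eta)\gamma}$ and $\eta$ is arbitrarily small, (9) follows. ∎

## 5. Results on stability

We now determine when $\rho>1$. The key object is the scalar operator $\mathcal S=\mathcal P^\perp\mathcal T\mathcal P^\perp$, whose norm we denote by $\kappa$. Let $x_0=8.9868\ldots$ be the least positive solution of $\tan(x/2)=x/2$.

**Lemma 4.** *The operator $\mathcal S$ is skew-adjoint and has eigenvalues $\pm\mathrm i\kappa$, where*
$$\frac{L}{2\pi(p+1)}\le\kappa\le\frac L{x_0}.\tag{21}$$

*Proof.* The range of $\mathcal T+\mathcal T^\top$ consists of constants, which $\mathcal P^\perp$ annihilates. Thus $\mathcal S$ is real, compact and skew-adjoint, and $\pm\mathrm i\kappa$ are eigenvalues.

The compression of $\mathrm i\mathcal T$ to mean-zero functions has eigenfunctions $e^{2\pi\mathrm ikt/L}$ with eigenvalues $L/(2\pi k)$, for integers $k\ne0$. On the span of those with $1\le k\le p+1$, the equation $\mathcal Pv=0$ imposes at most $p$ conditions. A unit solution has $|\langle v,\mathcal Sv\rangle|\ge L/(2\pi(p+1))$, which gives the lower bound.

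For the upper bound, compress $\mathcal T$ to the larger space $\{1,t\}^\perp$. Differentiating the eigenvalue equation shows that an eigenfunction with eigenvalue $L/(\mathrm ix)$ is a multiple of $e^{\mathrm ixt/L}$ minus its mean. This function is orthogonal to $t$ exactly when $\tan(x/2)=x/2$. The compression therefore has norm $L/x_0$. ∎

### 5.1. A library of $p$ functions cannot follow more than $p+1$ turns of a linear system

**Theorem 3.** *Let $F$ be affine with Jacobian $A$, and let $\omega$ be the largest imaginary part of an eigenvalue of $A$. Write $\nu=\omega L/(2\pi)$ for the number of turns. Then $\lambda_+=\kappa\omega$, and*
$$\frac{\nu}{p+1}\le\lambda_+\le\frac{2\pi\nu}{x_0}.$$
*In particular, if $\nu>p+1$, then $\rho>1$ for every step size. If $\nu<x_0/(2\pi)=1.43\ldots$, then $\rho<1$ for all small step sizes, however stiff the system is.*

*Proof.* The constant matrix $A$ commutes with $\mathcal P$ and $\mathcal T$, so $\mathcal K=\mathcal S\otimes A$. Its spectrum consists of the products of points of $\operatorname{spec}\mathcal S$ with eigenvalues of $A$. Lemma 4 gives the result. ∎

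**Remark 2.** The order $p$ cannot be improved. Take $d=1$ and $k$ uncoupled circular motions that make $1,2,\dots,k$ turns, so that $p=2k+1$. The range of $\mathcal P$ contains all trigonometric polynomials of degree $k$. Hence $\kappa\le L/(2\pi(k+1))$ and $\|\mathcal K\|\le k/(k+1)$. This system has $\nu=(p-1)/2$ and is stable for every $\alpha$.

### 5.2. Long records are governed by the mean Jacobian

We now fix a bounded solution on $[0,\infty)$ and let $L$ grow. We assume one of the following conditions.

- **(E)** The time averages of continuous functions along $u^*$ converge to their integrals against an ergodic invariant probability measure $\mu$. No nonzero polynomial of degree at most $d$ vanishes on the support of $\mu$.
- **(P)** The solution approaches a periodic or constant solution exponentially fast.

In either case $J$ has a time average $\bar J$. Since solutions are analytic, (E) implies (A) for every $L$.

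**Theorem 4.** *Under (E) or (P), the Hausdorff distance between $\operatorname{spec}\mathcal K$ and $\operatorname{spec}(\mathcal S\otimes\bar J)$ is $o(L)$. Thus $\lambda_+=\kappa\bar\omega+o(L)$, where $\bar\omega$ is the largest imaginary part of an eigenvalue of $\bar J$. Consequently:*

1. *If $\bar J$ has a nonreal eigenvalue, there is $L_0$ such that $\rho>1$ for all $L\ge L_0$ and all $\alpha$.*
2. *If $\bar J$ is not nilpotent, then $\rho\to\infty$ and $\gamma\to0$ for each fixed $\alpha$. This includes every trajectory with negative mean divergence.*

*Under (P), we also have $\kappa/L\to1/x_0$. If $u^*$ is itself periodic, these statements are uniform in the degree $d$.*

The proof is in Appendix A. It requires care because $\mathcal K$ is not normal and the difference $\mathcal K-\mathcal S\otimes\bar J$ need not be $o(L)$ in norm.

### 5.3. Example ODE systems

Theorems 1(b) and 4 apply to long records of the systems studied in [1], as follows.

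*Duffing oscillator.* For both parameter sets, every nonzero trajectory spirals exponentially into the origin. It meets infinitely many lines in infinitely many points each, so (A) holds for every $d$. The matrix $\bar J$ has characteristic polynomial $\lambda^2+0.1\lambda+1$ or $\lambda^2+0.2\lambda+0.2$. Both have nonreal roots, so IterPSDN is inconsistent on long records for every step size.

*Van der Pol oscillator.* A trajectory of $\ddot x=-x+2(1-x^2)\dot x$ that spirals onto the limit cycle satisfies (P). It satisfies (A) for the same reason as above. Since $x\dot x$ has mean zero, $\det\bar J=1$. Every fixed step size therefore fails on long records.

*Rössler system.* Assume (E), and write $\bar u_j$ for the mean states. Averaging the first two equations gives $\bar u_1=0.2\bar u_3$. It follows that $\operatorname{tr}\bar J=\bar u_1-5.5$ and $\det\bar J=2\bar u_1-5.7$. These cannot both vanish, so every fixed step size fails on long records.

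*Lorenz 96 model with six states.* Assume (E), and assume that no state has mean zero. With indices taken modulo six, $M=\bar J+I$ satisfies
$$(Mv)_j=\bar u_{j-1}(v_{j+1}-v_{j-2})+(\bar u_{j+1}-\bar u_{j-2})v_{j-1},\qquad \operatorname{tr}M^2=-\sum_j(\bar u_{j+3}-\bar u_j)^2.$$
If the spectrum of $M$ were real, then $M$ would be nilpotent and $\bar u_{j+3}=\bar u_j$. But $M$ would then act on the subspace $v_{j+3}=-v_j$ as the invertible map $(Mv)_j=2\bar u_{j-1}v_{j+1}$, a contradiction. Hence $\bar J$ has a nonreal eigenvalue, and long records fail for every step size.

### 5.4. Larger libraries restore stability on a fixed record

**Proposition 1.** *Suppose $\rho<1$ and $\operatorname{div}F$ is not identically zero along $u^*$. Then $\mathcal B\ne0$, so the mean of (8) strictly exceeds the oracle value. On the other hand, if $u^*$ is injective on $[0,L]$, then $\|\mathcal K\|_{HS}\to0$ and $\|\mathcal B\|_{HS}\to0$ as $d\to\infty$.*

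*Proof.* If $\mathcal B=0$, then $\mathcal TJ$ preserves the finite-dimensional range of $\mathcal P$. It has no nonzero eigenvalue, so it is nilpotent there. That range contains the constants. Hence the fundamental matrix $\sum_kz^k(\mathcal TJ)^kI$ of $\dot v=zJv$ is a polynomial in $z$. Its determinant is $\exp(z\int_0^t\operatorname{tr}J)$, which forces $\operatorname{tr}J\equiv0$.

If $u^*$ is injective, the Stone–Weierstrass theorem shows that polynomials in $u^*$ are dense in $C[0,L]$. Their primitives, together with the constants, are dense in $L^2$. Thus $\mathcal P^\perp\to0$ strongly. Since $\mathcal T$ is Hilbert–Schmidt, $\|\mathcal P^\perp\mathcal T\|_{HS}\to0$, and both limits follow. ∎

## 6. Discussion

Library size and record length act on IterPSDN in opposite directions. On a fixed record that does not repeat itself, a large library of full rank makes the iteration stable and nearly efficient. This is consistent with the near-oracle errors reported in [1]. With the library fixed, enough rotation makes the iteration inconsistent at every positive noise level. The corrected iteration avoids both this failure and the excess error in (8), at the cost of a step size that depends on the record. Any $\alpha<(1+L\|J\|_\infty)^{-2}$ is sufficient.

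Our error results are asymptotic in $N$ for each fixed $L$ and $d$. We have not computed $\rho$ for the particular records of [1], so we do not claim that rotation caused the divergence observed there. We also do not treat the boundary case $\rho=1$, or the variant that freezes individual states and continues iterating the others. When $\bar J$ has real spectrum, Theorem 4 gives only $\lambda_+=o(L)$. It leaves open whether a step size that decreases with $L$ can keep such a system stable.

## Appendix A. Proof of Theorem 4

Rescale time to $x=t/L\in[0,1]$, and let $\mathcal T$ and $\mathcal P$ now act on $L^2[0,1]$. For a function $f$ on state space, write $f_L(x)=f(u^*(Lx))$. The operators $\mathcal K/L$ and $(\mathcal S\otimes\bar J)/L$ become $K_0+E$ and $K_0$, where
$$K_0=\mathcal P^\perp\mathcal T\bar J\mathcal P^\perp,\qquad E=\mathcal P^\perp\mathcal T\big((DF)_L-\bar J\big)\mathcal P^\perp.$$
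Their norms are bounded uniformly in $L$.

### A.1. Averaging the Jacobian

We first prove that
$$\|E\mathcal T\|\to0.\tag{A.1}$$
Let $f$ be an entry of $DF-\bar J$. Take any sequence $L\to\infty$ and any unit vectors $v$, which may depend on $L$. It suffices to show that every weak limit point of $f_L\mathcal P^\perp\mathcal Tv$ is constant. Indeed, the compact operator $\mathcal T$ then gives strong limit points that are multiples of $x$, and $\mathcal P^\perp x=0$.

Under either hypothesis, $g_L$ converges weak-star in $L^\infty$ to the time average of $g$, for every continuous $g$. This follows by testing against indicators of intervals. In particular, $f_Ly$ tends weakly to zero whenever $y$ varies in a compact subset of $L^2$.

*Case (E).* The vectors $\mathcal Tv$ lie in a compact set, so only $\phi=\mathcal P\mathcal Tv$ needs attention. We have $\|\phi\|\le1$ and $\phi'=Lg_L$, where $g$ is a polynomial of degree at most $d$ that depends on $L$. Let $|g|$ be the norm of its coefficient vector.

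For a fixed nonzero $\chi\ge0$ in $C_c^1(0,1)$, integration by parts gives
$$\int\chi g_L^2=-\int\phi\,\big(\chi(\nabla g\cdot F)_L+L^{-1}\chi'g_L\big)\le C|g|.$$
By (E), the left side is at least $c|g|^2$ for large $L$. Hence $|g|$ is bounded.

Let $\varphi^\tau$ denote the flow. For $S>0$, define continuous functions on the orbit closure by
$$f^S=\frac1S\int_0^Sf\circ\varphi^\tau\,d\tau,\qquad q=-\int_0^S(1-\tau/S)\,f\circ\varphi^\tau\,d\tau.$$
They satisfy $f_L=f^S_L+L^{-1}(q_L)'$. For any $\chi\in C_c^1(0,1)$ with $\int\chi=0$, we obtain
$$\int\chi f_L\phi=\int\chi f_L^S\phi-\int\chi q_Lg_L-L^{-1}\int\chi'q_L\phi.$$

The last term tends to zero. So does the middle term, because $\int\chi=0$ and $g$ is bounded in a finite-dimensional space. The upper limit of the absolute value of the first term is at most $\|\chi\|_\infty\|f^S\|_{L^2(\mu)}$. By the mean ergodic theorem, this bound tends to zero as $S\to\infty$. Every weak limit point of $f_L\phi$ is therefore constant.

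*Case (P).* Each element of the range of $\mathcal P$ is a sum of three terms: an affine function, a function $w(Lx)$, and a function $\psi(Lx)$. Here $w$ has a fixed period and mean zero, while $\psi$ belongs to a fixed finite-dimensional space of exponentially decaying functions.

For a unit vector of the second kind, $w$ is bounded in $L^2$ over one period, so the primitive of $w(Lx)$ is $O(1/L)$. A unit vector of the third kind is bounded by $C\sqrt L\,e^{-cLx}$. Thus unit vectors of both kinds tend weakly to zero, and their mutual inner products are $O(L^{-1/2})$.

The three spaces are therefore asymptotically orthogonal. It follows that unit vectors in the range of $\mathcal P$ that are orthogonal to $1$ and $x$ tend weakly to zero. Hence $\mathcal P$ converges strongly to the projection $\mathcal P_0$ onto affine functions. By compactness,
$$\|(\mathcal P-\mathcal P_0)\mathcal T\|+\|\mathcal T(\mathcal P-\mathcal P_0)\|\to0.$$

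The sequence $\mathcal P^\perp\mathcal Tv$ is thus precompact, which proves (A.1). The computation in Lemma 4 also gives $\kappa/L\to1/x_0$. If $u^*$ is periodic, the third space is absent, and the argument allows $d$ to vary with $L$.

### A.2. Comparing the spectra

Both $K_0$ and $E$ equal $\mathcal P^\perp\mathcal T$ times a bounded operator, and $E\mathcal P^\perp=E$. By (A.1), $\|EK_0\|+\|E^2\|\to0$. For $0\le\tau\le1$, we have
$$\lambda(\lambda-K_0-\tau E)=(\lambda-\tau E)(\lambda-K_0)-\tau EK_0,\qquad (\lambda-\tau E)(\lambda+\tau E)=\lambda^2-\tau^2E^2.$$

Fix $\eta>0$, and let $\lambda$ range over a bounded set at distance at least $\eta$ from $\operatorname{spec}K_0$. Then $|\lambda|\ge\eta$. By Lemma 4, $K_0$ is an orthogonal sum of bounded scalar multiples of $\bar J$. Cramer's rule gives $\|(\lambda-K_0)^{-1}\|\le C\eta^{-m}$.

The two identities now show that $\lambda-K_0-\tau E$ is invertible for large $L$, uniformly in $\lambda$ and $\tau$. The spectrum of $K_0+\tau E$ therefore stays in the open $\eta$-neighborhood of $\operatorname{spec}K_0$.

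The spectral projection belonging to each component of this neighborhood is continuous in $\tau$ and nonzero at $\tau=0$. Hence every component meets $\operatorname{spec}(K_0+E)$. Since $\|K_0\|_{HS}$ is bounded, at most $C\eta^{-2/3}$ eigenvalues of $K_0$ have modulus above $\eta^{1/3}$. Each component thus has diameter $O(\eta^{1/3})$, which proves the Hausdorff estimate.

Finally, $\mathcal S\otimes\bar J$ has largest real part $\kappa\bar\omega$ in its spectrum, and its spectral radius is $\kappa$ times that of $\bar J$. The two numbered conclusions follow from the lower bound in (21). In the periodic case, their uniformity in $d$ follows from the uniform limit $\kappa/L\to1/x_0$. ∎

## References

[1] J. Wentz, A. Doostan, Derivative-based SINDy (DSINDy): Addressing the challenge of discovering governing equations from noisy data, arXiv:2211.05918.

[2] S. L. Brunton, J. L. Proctor, J. N. Kutz, Discovering governing equations from data by sparse identification of nonlinear dynamical systems, Proc. Natl. Acad. Sci. USA 113 (2016) 3932–3937.

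[3] I. Dattner, C. A. J. Klaassen, Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters, Electron. J. Stat. 9 (2015) 1939–1973.

[4] I. Dattner, S. Gugushvili, Application of one-step method to parameter estimation in ODE models, arXiv:1503.07973.

[5] J. M. Hokanson, G. Iaccarino, A. Doostan, Simultaneous identification and denoising of dynamical systems, arXiv:2203.13837.

[6] D. Ridout, K. Judd, Convergence properties of gradient descent noise reduction, Physica D 165 (2002) 26–47.

[7] K. Judd, L. Smith, A. Weisheimer, Gradient free descent: shadowing, and state estimation using limited derivative information, Physica D 190 (2004) 153–166.

[8] F. Andersson, M. Carlsson, Alternating projections on non-tangential manifolds, arXiv:1107.4055.

[9] D. Zheng, S. Chen, Polynomial acceleration of alternating projections: Chebyshev acceleration, convergence rates, and retractions, arXiv:2610.06150.

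[10] G. H. Golub, V. Pereyra, The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate, SIAM J. Numer. Anal. 10 (1973) 413–432.

[11] D. A. Messenger, D. M. Bortz, Asymptotic consistency of the WSINDy algorithm in the limit of continuum data, arXiv:2211.16000.

[12] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, M. I. Jordan, How to escape saddle points efficiently, Proceedings of the 34th International Conference on Machine Learning (2017).
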